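\documentclass[final,5p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\low}{low}

\begin{document}

\begin{frontmatter}

\title{Optimal tANS Spreads Are Hard to Find but Easy to Match}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Entropy coding \sep asymmetric numeral systems \sep symbol spread \sep
finite-state encoders \sep majorisation \sep NP-hardness
\end{keyword}

\begin{abstract}
The rate of tabled asymmetric numeral systems (tANS) depends on the integer frequencies given to the symbols and on their spread over the $M$ states. Current methods choose these through a proxy, such as the Kullback-Leibler divergence, or by local search. We study the rate itself, for a known memoryless source. We prove that finding the best spread for prescribed frequencies is strongly NP-hard. Nevertheless, if the occurrences of a symbol may be numbered in any order, a table of the same size that is at least as good as the best spread can be built in time polynomial in $M$ and the input length. For fixed $\varepsilon>0$, a table with $(1+\varepsilon)M$ entries, some of which call for a further lookup, likewise matches the best joint choice of frequencies and spread. The same linear program determines the worst-case redundancy of optimal lossless encoders with $M$ states. It is exactly $1/M$ bit per symbol for every alphabet size $r\ge2$, and tables with $(2r-1)M$ entries suffice.
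\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider symbols $1,\dots,r$, where $r\ge2$, with positive counts $c_a$ of total $T$, and a memoryless source with law $p_a=c_a/T$ and entropy $\mathrm H(p)$. Logarithms are binary, and ranges of states and indices consist of integers. An \emph{$M$-state encoder} has at most $M$ states. On reading $a$ in state $x$, it emits a possibly empty binary word and moves to a state $\delta(x,a)$. It is \emph{lossless} if the first state, the last state, the input length and the concatenated output determine the input~\cite{ZL}. Its \emph{rate} $R$ is the limiting expected number of bits per symbol from the best start state, and its \emph{redundancy} is $R-\mathrm H(p)$.

A \emph{tANS table}~\cite{Duda13} has the states $[M,2M)$. It is specified by integer frequencies $m_a\ge1$ of sum $M$ and a \emph{spread}, which labels exactly $m_a$ states with each symbol $a$. The states labelled $a$ are denoted, in increasing order, by $C(a,m_a),\dots,C(a,2m_a-1)$. The encoder emits the $\ell_a(x)$ low bits of $x$ and moves to $\delta(x,a)$, where
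\begin{equation}
\ell_a(x)=\Bigl\lfloor\log\frac{x}{m_a}\Bigr\rfloor,\quad
\delta(x,a)=C\bigl(a,\lfloor x/2^{\ell_a(x)}\rfloor\bigr).
\end{equation}

Frequencies are usually chosen to make the divergence $\mathrm D(p\|m/M)$ small, but this does not minimise $R$. For $c=(5,3)$ and $M=4$, the KL-optimal frequencies are $(2,2)$, and all their spreads have rate $1$. The spread $1,2,1,1$ spends a fraction $5/13$ of the time in the states $6$ and $7$, so its rate is $2\cdot\frac38+\frac58\cdot\frac5{13}=\frac{103}{104}$.

We therefore ask whether the rate of the best table can be reached efficiently, and how much redundancy $M$ states make unavoidable. Finding the best spread for prescribed frequencies is NP-hard (Theorem~\ref{thm:hard}). Yet a slightly more general table of the same size matches it in polynomial time, and with a fraction $\varepsilon$ of extra entries one also matches the best frequencies (Theorem~\ref{thm:main}). When only states are counted, the unavoidable redundancy is exactly $1/M$ bit in the worst case (Theorem~\ref{thm:worst}).

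\section{Prior Art}

Szewczyk~\cite{Szewczyk} minimises $\mathrm D(p\|m/M)$ with $\mathcal O(r)$ arithmetic operations and comparisons, and shows that the supremum of this minimum over $p$ is $\log\frac{M}{M-r+1}$. Our two questions are the counterparts of these results for the actual rate.

Duda~\cite[Sec.~IV]{Duda21} poses the choice of spread as a minimisation over permutations that preserve the order within each symbol, and suspects that it needs exponential time. He and Dub\'e and Yokoo~\cite{DY} build tables by sorting on exact or estimated stationary probabilities. Blanes et al.~\cite{Blanes} and Pieprzyk et al.~\cite{Pieprzyk} improve spreads by search, while the tables of Steiner et al.~\cite{Steiner} are optimal for discrepancy. We know of no earlier polynomial-time method guaranteed to reach the best rate, and of no earlier hardness proof.

As for redundancy, Kosolobov~\cite{Kosolobov} obtains the bound $\mathrm D(p\|m/M)+(r/M)\log e$ for a variant of Duda's precise spread. Yamamoto and Iwata~\cite{YI} generalise tANS to \emph{asymmetric encoding-decoding schemes}, a class that contains the encoders built here. They prove convergence to the entropy at speed $\mathcal O(1/M)$, and give a scheme whose redundancy tends to $1/M$ as $\max_ap_a\to1$. A bound of $1/M$ for all sources is known for AIFV codes with $M\le5$ code trees~\cite{HYH,FIY}. Table~\ref{tab:cmp} sets our guarantees beside the closest ones for tANS.

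\begin{table}[t]
\centering\small
\caption{Guarantees with $M$ states and $r$ symbols. Here $\mathrm D=\mathrm D(p\|m/M)$. All rows but the last need $M\ge r$.}
\label{tab:cmp}
\begin{tabular}{lll}
\hline
source & entries & guarantee\\
\hline
\cite{Szewczyk} & $M$ & least $\mathrm D$\\
\cite{Kosolobov} & $M$ & $R\le\mathrm H+\mathrm D+(r/M)\log e$\\
Thm.~\ref{thm:main}(a) & $M$ & $R\le$ best spread for given $m$\\
Thm.~\ref{thm:main}(b) & $(1+\varepsilon)M$ & $R\le$ best tANS table\\
Thm.~\ref{thm:worst} & $(2r-1)M$ & $R<\mathrm H+1/M$\\
\hline
\end{tabular}
\end{table}

\section{A polynomial-time table builder}

We begin with two consequences of the order in which tANS numbers its states. The first will place all tANS tables in one convex set, and the second will limit the frequencies to be tried.

\begin{lemma}\label{lem:mono}
Consider a tANS table with $M$ states and rate $R$.

(a) There is a nondecreasing function $h$ on the states with $h(2M-1)\le h(M)+1$ such that, for every state $x$,
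\begin{equation}\label{eq:bias}
h(x)+R=\sum_ap_a\bigl(\ell_a(x)+h(\delta(x,a))\bigr).
\end{equation}

(b) If $p_1\ge\dots\ge p_r$, then some tANS table with $M$ states and nonincreasing frequencies has rate at most $R$.
\end{lemma}

\begin{proof}
For $z\in[M,2M]$, let $y_a(z)$ be $m_a$ plus the number of states below $z$ labelled $a$. Then $\delta(x,a)<z$ iff $x/2^{\ell_a(x)}<y_a(z)$, and so
\begin{equation}\label{eq:dual}
\ell_a(x)+\Bigl\lfloor\log\frac{\delta(x,a)}{z}\Bigr\rfloor
=\Bigl\lfloor\log\frac{x}{y_a(z)}\Bigr\rfloor .
\end{equation}
Indeed, both sides equal $\ell_a(x)-1$ when these inequalities hold, and $\ell_a(x)$ otherwise.

(a) Every integer in $[1,2M]$ has the form $z2^{-k}$ with $z\in[M,2M]$ and $k\ge0$. We may therefore apply \eqref{eq:dual} along an input word from its last symbol to its first, beginning with $z=M$. The output length from state $x$ comes out as $\lfloor\log(x/Y)\rfloor$, where $Y>0$ depends only on the word. Hence the expected length $L_t(x)$ for $t$ symbols is nondecreasing in $x$ and varies by at most $1$ over the states. In particular, $L_t(x)/t\to R$ for all $x$.

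The functions $h_t=\frac1t\sum_{i=0}^{t-1}(L_i-L_i(M))$ are nondecreasing, take values in $[0,1]$, and satisfy \eqref{eq:bias} with $L_t(x)/t$ in place of $R$. Any limit point serves as $h$.

(b) Start at $M$, and let $X_t$ and $\Lambda_t$ be the state and the output length after $t$ symbols. For $y\in[1,2M]$ put $F_t(y)=\mathbb E[\Lambda_t+\lfloor\log(X_t/y)\rfloor]$. This function is nonincreasing, $F_t(M)=L_t(M)$, and $F_t(y)=F_t(2y)+1$ for $y\le M$. By \eqref{eq:dual},
\[
F_{t+1}(z)=\sum_ap_aF_t(y_a(z))\qquad(M\le z\le2M).
\]
Let $\bar y(z)$ be the vector $y(z)$ sorted in nonincreasing order. Its coordinates are nondecreasing in $z$ and sum to $z$, and $\bar y(2M)=2\bar y(M)$. It thus describes a tANS table with nonincreasing frequencies $\bar y(M)$. Define $\bar F_t$ for that table. We have $\bar F_0=F_0$, and $\bar F_t\le F_t$ implies
\[
\bar F_{t+1}(z)\le\sum_ap_aF_t(\bar y_a(z))\le F_{t+1}(z)
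\]
by the rearrangement inequality. The doubling rule extends this to $[1,2M]$. So $\bar F_t(M)\le F_t(M)$ for all $t$.
\end{proof}

We next enlarge the class of tables. Fix integer \emph{capacities} $u_a\in[1,M]$ with $B=\sum_au_a-M\ge0$, and let $N=M+2B$. There are $N$ \emph{cells} $k\in[M,2M+2B)$, the first $M$ of which are the states. There are also $N$ \emph{nodes}: the \emph{slots} $(a,y)$ with $y\in[u_a,2u_a)$, and the \emph{forks} $i\in[M,M+B)$. An \emph{extended table} is any bijection $\sigma$ from nodes to cells, and has one entry per cell. A symbol $a$ is encoded from state $x$ as follows.
\begin{enumerate}
\item While $x\ge2u_a$, emit $x\bmod2$ and set $x\gets\lfloor x/2\rfloor$.
\item Set $k\gets\sigma(a,x)$.
\item While $k\ge2M$, emit $k\bmod2$ and set $k\gets\sigma(\lfloor k/2\rfloor)$. The new state is $k$.
\end{enumerate}
We will only use sets of states that are closed under encoding and on which the last loop terminates. The decoder reads the bits in reverse. While $\sigma^{-1}(k)$ is a fork $i$, it reads a bit $b$ and sets $k\gets2i+b$. On reaching a slot $(a,y)$, it outputs $a$ and appends bits to $y$ until $y\ge M$. This undoes the encoding step, so the encoder is lossless.

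For $u=m$ there are no forks, and these are the usual tANS loops with $\sigma$ in place of $C$. The only difference is that $\sigma(a,\cdot)$ need not be increasing.

Let $A$ be the column-stochastic matrix of moves from cells to nodes. It sends a state $x$, with probability $p_a$, to the slot reached in step~1, and sends a cell $k\ge2M$ to the fork $\lfloor k/2\rfloor$. The expected number of bits emitted in such a move is
\[
g_x=\sum_ap_a\Bigl\lfloor\log\frac{x}{u_a}\Bigr\rfloor\ \ (x<2M),\qquad g_k=1\ \ (k\ge2M).
\]
Let $\chi$ be the indicator vector of the states among the cells, and let $\low_j(v)$ be the sum of the $j$ smallest entries of a vector $v$. Our program has a real variable $\rho$ and a real vector $\xi$ indexed by the nodes:
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{minimise }\ &\rho\\
\text{subject to }\ &\eta=g-\rho\chi+A^{\mathsf T}\xi,\\
&\sum_{k=M}^{M+j-1}\eta_k\le\low_j(\xi)\quad(1\le j\le N).
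\end{aligned}
\end{equation}
Since $\low_j(\xi)=\max_t\bigl(jt-\sum_i\max\{t-\xi_i,0\}\bigr)$, it can be written as a linear program with $\mathcal O(N^2)$ variables and constraints. It is feasible, as $\xi=0$ with large $\rho$ shows. Lemma~\ref{lem:round} below implies that every feasible $\rho$ is nonnegative, so the minimum exists. Call it $\rho(u)$.

\begin{lemma}\label{lem:relax}
Every tANS table with $M$ states and frequencies $m\le u$ (coordinatewise) has rate $R\ge\rho(u)$.
\end{lemma}

\begin{proof}
Take $h$ from Lemma~\ref{lem:mono}. For $y\in[m_a,2u_a)$ define
\[
\xi(a,y)=\begin{cases}h(C(a,y)),&y<2m_a,\\1+\xi(a,\lfloor y/2\rfloor),&y\ge2m_a.\end{cases}
\]
The pairs with $y\ge u_a$ are the slots. There are $\sum_a(u_a-m_a)=B$ other pairs, and we identify them with the forks in nondecreasing order of $\xi$. Set $\rho=R$.

Equation~\eqref{eq:bias} gives $\eta_x=h(x)$ on the states. If the fork $i$ is the pair $(a,y)$, then $\eta_{2i}$ and $\eta_{2i+1}$ equal $1+\xi(a,y)$, as do $\xi(a,2y)$ and $\xi(a,2y+1)$. Thus $\eta$ is a rearrangement of $\xi$. It is nondecreasing on the states and on the remaining cells, and on the latter it is at least $1+h(M)\ge h(2M-1)$. So $\eta$ is sorted, and all constraints of \eqref{eq:lp} hold with equality.
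\end{proof}

The next lemma shows that rounding costs nothing. We write $v\prec w$ if $\low_j(v)\ge\low_j(w)$ for all $j$, with equality for $j=N$. We use the following theorem of Hardy, Littlewood and P\'olya~\cite[Lemma~2.B.1]{MOA}. If $v\prec w$, then a rearrangement of $v$ is obtained from $w$ by at most $N-1$ maps $I+\theta(P-I)$, where $P$ is a transposition matrix and $0\le\theta\le1$. Each step of its proof transfers mass between two coordinates until one of them meets its target. For rational vectors this takes polynomial time.

\begin{lemma}\label{lem:round}
Every feasible point $(\rho,\xi)$ of \eqref{eq:lp} yields an extended table and a set of its states on which it is a lossless encoder of rate at most $\rho$. For rational data they can be found in polynomial time.
\end{lemma}

\begin{proof}
\emph{A fractional table.} The constraints imply $\low_j(\eta)\le\low_j(\xi)$. Choose $t$ so that $\xi'_i=\min\{\xi_i,t\}$ has the same sum as $\eta$, and let $j_0$ be the number of entries of $\xi$ below $t$. For $j\le j_0$ we have $\low_j(\xi')=\low_j(\xi)$. On $[j_0,N]$, the function $\low_j(\xi')$ is affine in $j$ and $\low_j(\eta)$ is convex. Hence $\xi'\prec\eta$, and $\xi'=S^{\mathsf T}\eta$ for some
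\begin{equation}\label{eq:prod}
S=S_1\cdots S_{N-1}\Pi,\qquad S_i=I+\theta_i(P_i-I),
\end{equation}
where $\Pi$ is the matrix of a bijection from nodes to cells.

The matrix $SA$ defines a Markov chain on the cells. Put $f=g-\rho\chi$. Any stationary law $w=SAw$ satisfies
\[
\eta\cdot w=\xi'\cdot Aw\le\xi\cdot Aw=(\eta-f)\cdot w.
\]
Consequently,
\begin{equation}\label{eq:inv}
SA\text{ has a stationary law }w\text{ with }f\cdot w\le0.
\end{equation}

\emph{Rounding.} We claim that any one $\theta_i$ can be replaced by $0$ or by $1$ so that \eqref{eq:inv} remains true. Let $w$ witness \eqref{eq:inv}, and write $\Gamma_\theta$ for $SA$ with $\theta$ in place of $\theta_i$. For $0<\alpha<1$ consider the probability vectors
\[
w_{\alpha,\theta}=(1-\alpha)(I-\alpha\Gamma_\theta)^{-1}w\qquad(0\le\theta\le1).
\]
We have $\Gamma_\theta=\Gamma_0+\theta(\Gamma_1-\Gamma_0)$, and $\Gamma_1-\Gamma_0$ has rank at most one because $P_i-I$ has rank one. By the Sherman--Morrison formula, $f\cdot w_{\alpha,\theta}$ is a ratio of two affine functions of $\theta$, with the nonvanishing denominator $\det(I-\alpha\Gamma_\theta)$. It is therefore monotone in $\theta$.

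Since $w_{\alpha,\theta_i}=w$, some $\theta\in\{0,1\}$ has $f\cdot w_{\alpha,\theta}\le0$. Let $\alpha\to1$ along a sequence on which this $\theta$ is constant and $w_{\alpha,\theta}$ converges. As $(I-\alpha\Gamma_\theta)w_{\alpha,\theta}=(1-\alpha)w$, the limit is stationary for $\Gamma_\theta$. This proves the claim. Condition~\eqref{eq:inv} is a linear feasibility problem, so a valid endpoint can be found in polynomial time.

\emph{The encoder.} After $N-1$ replacements, $S$ is the matrix of a bijection $\sigma$. Every stationary law is a mixture of the stationary laws of the closed communicating classes, so one of these, say $w$, has $f\cdot w\le0$. Its class contains a state, because $f=1$ on all other cells. Every cell of the class leads to a state, and moves from cells that are not states are deterministic. Hence step~3 terminates within the class. The chain consumes one symbol per visit to a state, so the rate is $(g\cdot w)/(\chi\cdot w)\le\rho$.
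\end{proof}

\begin{algorithm}[t]
\caption{An extended table of rate at most $\rho(u)$}
\label{alg:build}
\begin{algorithmic}[1]
\Require counts $c$, number of states $M$, capacities $u$
\State solve \eqref{eq:lp} for $\rho,\xi,\eta$
\State clip $\xi$ from above to $\xi'$ with the same sum as $\eta$
\State find $S$ of the form \eqref{eq:prod} with $\xi'=S^{\mathsf T}\eta$
\For{$i=1,\dots,N-1$}
  \State $\theta_i\gets0$
  \If{\eqref{eq:inv} fails} $\theta_i\gets1$ \EndIf
\EndFor
\State \Return $S$ and a closed class of $SA$ whose stationary law has $f\cdot w\le0$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:build} collects these steps. With all $u_a=M$ it already matches every tANS table, but it uses $(2r-1)M$ cells. A short list of smaller capacity vectors does as well.

\begin{lemma}\label{lem:cover}
Let $M\ge r$ and let $0<\kappa\le1$ be rational. One can enumerate $r^{\mathcal O(1/\kappa^2)}$ capacity vectors $u$, each of sum at most $(1+2\kappa)M$, such that every nonincreasing frequency vector $m$ satisfies $m\le u$ for one of them.
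\end{lemma}

\begin{proof}
Set $a_0=1$ and $a_{i+1}=\min\{\lfloor(1+\kappa)a_i\rfloor+1,\,r+1\}$. This cuts the alphabet into $J=\mathcal O(\kappa^{-1}\log r)$ blocks $I_i=[a_i,a_{i+1})$ with $|I_i|-1\le\kappa a_i$. For nonincreasing $m$, with $m_{r+1}=0$,
\[
\begin{aligned}
\sum_i|I_i|m_{a_i}-M&\le\kappa\sum_ia_i(m_{a_i}-m_{a_{i+1}})\\
&\le\kappa\sum_aa(m_a-m_{a+1})=\kappa M.
\end{aligned}
\]
Let $\Delta=\kappa M/J$. The positive integers $t_i=\lceil|I_i|m_{a_i}/\Delta\rceil$ therefore have sum at most $(1+2\kappa)M/\Delta=(2+1/\kappa)J$. There are at most $2^{(2+1/\kappa)J}$ positive integer vectors $t$ with such a sum. For each of them put $u_a=\min\{M,\lfloor t_i\Delta/|I_i|\rfloor\}$ for $a\in I_i$, and discard $u$ if it is not a capacity vector. Then $\sum_au_a\le(1+2\kappa)M$, and the vector $t$ derived from $m$ gives $u\ge m$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $M\ge r\ge2$. The following $M$-state lossless encoders for the memoryless source $p$ can be built in time polynomial in $M$ and $\log T$.

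(a) Given frequencies $m$: an extended table with $M$ cells and no forks, whose rate is at most that of every tANS table with frequencies $m$.

(b) For fixed $\varepsilon>0$: an extended table with at most $(1+\varepsilon)M$ cells, whose rate is at most that of every tANS table with $M$ states.
\end{theorem}

\begin{proof}
For (a), run Algorithm~\ref{alg:build} with $u=m$ and apply Lemmas~\ref{lem:relax} and~\ref{lem:round}. For (b), sort the symbols by decreasing count and fix a rational $0<\kappa\le\min\{1,\varepsilon/4\}$. Run the algorithm on the vector from Lemma~\ref{lem:cover} with the least $\rho(u)$. By Lemma~\ref{lem:mono}(b), some optimal tANS table has nonincreasing frequencies, so Lemma~\ref{lem:relax} bounds this least value by the optimal rate. Finally, $N=2\sum_au_a-M\le(1+4\kappa)M$.
\end{proof}

Several tools above are borrowed. Identity~\eqref{eq:dual} is an instance of Siegmund's duality for monotone chains~\cite{Siegmund}, and the blocks in Lemma~\ref{lem:cover} are Birg\'e's~\cite{Birge}. Marcus, Spielman and Srivastava~\cite{MSS} also fix random transpositions one at a time by exploiting their low rank, in order to control eigenvalues of graphs.

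Theorem~\ref{thm:main} compares its output with tANS tables, and does not assert optimality among extended tables. Its running time suits tables built once for a fixed model, and in (b) the exponent grows as $\varepsilon$ decreases.

\section{Hardness of the optimal spread}

Unless $\mathrm P=\mathrm{NP}$, the freedom to reorder occurrences cannot be removed from Theorem~\ref{thm:main}(a). In a spread, a heavily used slot must wait behind all earlier slots of its symbol, which act as a processing time. We use this to embed a scheduling problem with nonlinear cost, of the kind shown hard by H\"ohn and Jacobs~\cite{HJ}.

\begin{theorem}\label{thm:hard}
Given counts $c$, prescribed frequencies $m$ whose sum $M$ is a power of two, and a rational bound, all written in unary, it is NP-complete to decide whether some spread has rate at most the bound.
\end{theorem}

\begin{proof}
The rate of a spread is computed by linear algebra, so the problem is in NP. We reduce from \textsc{3-Partition}, which is NP-complete in unary~\cite{GJ}. Its input consists of integers $s_1,\dots,s_{3n}$ strictly between $K/4$ and $K/2$, with sum $nK$ and $n\ge2$. It asks whether they split into $n$ sets of sum $K$, which are then necessarily triples.

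\emph{Construction.} Let $Q$ be the least power of two with $Q\ge64nK$. Put $W=Q^2$, $M=Q^3$ and $T=Q^4$, and let $G$ be the power of two in $[4KW,8KW)$. The symbols are:
\begin{itemize}
\item \emph{jobs} $i=1,\dots,3n$, of frequency $G-s_iW+1$ and count $s_i$;
\item \emph{probes} $b=1,\dots,n-1$, of frequency $2Q+2bK+1$ and count $1$;
\item \emph{fillers} of count $1$, whose frequencies are distinct powers of two;
\item a \emph{reset} symbol $0$ of frequency $1$, which takes the rest of the total count $T$.
\end{itemize}
Without the fillers the frequencies sum to at most $24nKW+4nQ+1<M$, so at most $\log M$ fillers bring the sum to $M$. Also $\beta:=1-p_0\le Q/T$.

Let $\tau_a$ be the number of the form $m_a2^j$ in $(M,2M]$. Then $\ell_a(x)$ equals $\ell_a(M)$ for $x<\tau_a$ and $\ell_a(M)+1$ otherwise. If $X$ is the stationary state,
\[
R=R_0+\sum_ap_a\Pr[X\ge\tau_a],\qquad R_0=\sum_ap_a\ell_a(M),
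\]
and $R_0$ does not depend on the spread. We have $\tau_a=2M$ for the reset and the fillers, $\tau_a>3M/2$ for the jobs, and $\tau_b=M+(bK+\frac12)W$ for probe $b$. From state $M$, a filler moves to its first occurrence. Job $i$ moves to $C(i,G)$, which is its occurrence number $s_iW$.

Let $Z=\sum_{b=1}^{n-1}(n-b)K$, so that $Z+1\le Q^2$. The bound is $R_0+(Z+\frac12)/T^2$. All these numbers have numerators and denominators polynomial in $nK$.

\emph{A partition gives a good spread.} Begin with the reset, one occurrence of each filler, and all occurrences of the probes. This takes at most $1+\log M+4nQ\le W/2$ states. Continue with the first $s_iW$ occurrences of each job $i$, triple by triple, and end with everything else.

Every $\delta(M,a)$ is now below $3M/2$. It is at least the threshold of probe $b$ exactly when $a$ is a job outside the first $b$ triples. Moreover, $X=M$ after a reset, and $X=\delta(M,a)$ after a reset followed by $a$. The other histories have probability $\beta^2$. Hence
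\[
R-R_0\le Z/T^2+\beta^3\le(Z+1/Q)/T^2,
\]
which is within the bound.

\emph{A good spread gives a partition.} Let $x_0$ be the state labelled with the reset. If $x_0\ge\tau_a$ for some $a$, then $R-R_0\ge p_0/T>(Z+1)/T^2$. So $x_0$ lies below all thresholds, and job $i$ takes $x_0$ to $C(i,y)$ for some $y\ge G$.

For probe $b$, let $E_b$ be the set of jobs $i$ with $\delta(x_0,i)<\tau_b$. Each such job has at least $s_iW$ occurrences below $\tau_b$, so $\sum_{i\in E_b}s_i\le bK$. If this is strict for some $b$, then the histories ending in a reset followed by a job give
\[
R-R_0\ge p_0(Z+1)/T^2\ge(Z+1-1/Q)/T^2,
\]
which exceeds the bound. Thus equality holds for every $b$. The sets $E_b$ are nested, so they cut the jobs into $n$ sets of sum $K$.
\end{proof}

The frequencies in this reduction are far from proportional to $p$. We leave open whether the problem remains hard when they are KL-optimal, or are chosen together with the spread.

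\section{Worst-case cost of \texorpdfstring{$M$}{M} states}

The dual of \eqref{eq:lp} gives the exact price of a bounded number of states. Let $R_M(p)$ be the infimum of the rates of all $M$-state lossless encoders for the memoryless source $p$. In this section $p$ ranges over all positive real laws on $r$ symbols, and $M<r$ is allowed.

\begin{theorem}\label{thm:worst}
For all $r\ge2$ and $M\ge1$,
\begin{equation}
\sup_p\bigl(R_M(p)-\mathrm H(p)\bigr)=\frac1M\ \text{bits}.
\end{equation}
Every $p$ admits an extended table with $(2r-1)M$ cells and rate strictly below $\mathrm H(p)+1/M$. For $p=c/T$, Algorithm~\ref{alg:build} with all $u_a=M$ finds one in time polynomial in $r$, $M$ and $\log T$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let all $u_a=M$. By Lemma~\ref{lem:round}, it suffices to show that $\rho(u)<\mathrm H(p)+1/M$. Write the constraints of \eqref{eq:lp} as $\sum_{k<M+|E|}\eta_k\le\sum_{i\in E}\xi_i$, one for each nonempty set $E$ of nodes, and take optimal dual multipliers $\lambda_E\ge0$. Define
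\[
w_k=\sum_{E:\,k<M+|E|}\lambda_E,\qquad v_i=\sum_{E\ni i}\lambda_E.
\]
The Lagrangian is $\rho+w\cdot(g-\rho\chi+A^{\mathsf T}\xi)-v\cdot\xi$, so duality gives
\[
\chi\cdot w=1,\qquad v=Aw,\qquad\rho(u)=g\cdot w.
\]
The vector $w$ is nonnegative and nonincreasing. Any $j$ entries of $v$ sum to at most $\sum_E\lambda_E\min\{j,|E|\}$, which is the sum of the first $j$ entries of $w$, and the totals agree. Thus $Aw\prec w$.

The function $\varphi(t)=-t\log t$, with $\varphi(0)=0$, is strictly concave. Hence $\sum_i\varphi((Aw)_i)\ge\sum_k\varphi(w_k)$, with equality only if $Aw$ is a rearrangement of $w$~\cite[Sec.~3.C]{MOA}. The entries of $Aw$ are $p_aw_x$ at the slots and $w_{2i}+w_{2i+1}$ at the forks. The slots contribute $\mathrm H(p)+\sum_{x<2M}\varphi(w_x)$. Cancelling the terms of the states leaves the following sums over forks:
\begin{equation}\label{eq:ent}
\begin{aligned}
\mathrm H(p)&\ge\sum_i\bigl(\varphi(w_{2i})+\varphi(w_{2i+1})-\varphi(w_{2i}+w_{2i+1})\bigr)\\
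&\ge2\sum_iw_{2i+1}.
\end{aligned}
\end{equation}
The second step holds because the binary entropy of $t$ is at least $2t$ for $0\le t\le\frac12$, with equality only at the endpoints.

Here $g$ vanishes on the states, so $\rho(u)=\sum_i(w_{2i}+w_{2i+1})$. As $w$ is nonincreasing and its first $M$ entries sum to $1$,
\begin{equation}\label{eq:tele}
\rho(u)-\mathrm H(p)\le\sum_i(w_{2i}-w_{2i+1})\le w_{2M}\le\frac1M.
\end{equation}

Suppose that equality holds throughout \eqref{eq:ent} and \eqref{eq:tele}. Then every state has weight $1/M$, each $w_{2i+1}$ is $0$ or $w_{2i}$, and the differences $w_{2i}-w_{2i+1}$ sum to $1/M$. By monotonicity exactly one difference is nonzero, and there $w$ falls from $1/M$ to $0$. So $w$ takes only these two values, whereas its rearrangement $Aw$ has the entry $p_1/M$. This contradiction makes the bound strict.

\emph{Lower bound.} Take any $M$-state lossless encoder. Its rate is the rate of one of its closed communicating classes, and we restrict it to that class. Suppose that the word $1^j$, for some $j\ge1$, leads from a state $x$ back to $x$ without output. Some word $v$ beginning with the symbol $2$ also leads from $x$ to $x$. Then $1^jv$ and $v1^j$ are different inputs with the same length, output and last state, which is impossible.

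Any $M$ consecutive copies of the symbol $1$ traverse a cycle, and so emit at least one bit. Cutting the input into blocks of length $M$ gives $R_M(p)\ge p_1^M/M$. As $p_1\to1$, this tends to $1/M$ while $\mathrm H(p)\to0$.
\end{proof}

For $M=1$ this is the classical one-bit bound for Huffman codes. The telescoping in \eqref{eq:ent} and \eqref{eq:tele} is Gallager's argument from the sibling property~\cite{Gallager}, applied here to a dual solution in place of a code tree. Theorem~\ref{thm:worst} shows that the dependence on $r$ in the normalisation cost $\log\frac{M}{M-r+1}$ is not forced by the number of states. The table that removes it does grow with $r$.

\section{Conclusion}

For a known memoryless source and prescribed frequencies, the best tANS spread is NP-hard to find. Dropping the order constraint on occurrences lets linear programming match its rate with the same table size and the same coding loops. For fixed $\varepsilon>0$, a further $\varepsilon M$ cells suffice to match the best frequencies too. With $(2r-1)M$ cells the construction has redundancy below $1/M$ bit on every source, and no family of $M$-state lossless encoders can guarantee a smaller bound. Whether the best frequencies can be matched in polynomial time with exactly $M$ cells remains open.

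\end{document}
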